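# The Price of Failure-Resilient Connectivity in Random Robot Deployments: A Sharp Threshold at 2β+1 Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team that must survive $\beta$ failures has to protect both its task value and its communication network. Hwang et al. protect the network by requiring a $(\beta+1)$-connected final configuration. Their guarantee involves two constants, $\gamma$ and $\rho$, for which they give no general lower bound. We study how much every algorithm must lose to this requirement. In our model, $N$ robots start at independent uniform positions on a two-dimensional torus. They share a finite, not too coarse set of motion primitives on the scale of the connectivity threshold. Let $\gamma$ be the worst ratio, over all monotone submodular objectives, between the best post-attack values with and without the requirement. For fixed $\beta$, we show that with high probability $\gamma$ is governed by one local count $m$: the least number of robots able to come within range of an endpoint that may need their help. As the range grows, $\gamma=0$ while $m\le 2\beta$, and $\gamma$ jumps to exactly $1/2$ at $m=2\beta+1$. For bounded $m$ we determine $1-\gamma$ within a factor of two, and exactly when $\beta=0$. The jump occurs a constant factor below the connectivity threshold. In an interval of ranges containing that threshold, $1-\gamma=\Theta(\min\{1,(\beta+1)/\log N\})$. In the part of this interval above the threshold, $\rho$ can still be arbitrarily small.

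## I. Introduction

Robot teams are used to watch an area, follow targets and map unfamiliar terrain. In each planning cycle every robot picks one of a few trajectories, and the quality of the joint choice is often a monotone submodular function. When up to $\beta$ robots may be lost, a plan is judged by the value left after the worst removal [2]–[4].

Hwang et al. [1] add the requirement that the survivors can still communicate. They constrain the endpoints to form a $(\beta+1)$-connected graph and propose a filtered greedy algorithm, RES-CON. The guarantee they state against the unconstrained optimum is proportional to two quantities. The first, $\gamma$, compares the constrained and unconstrained optima, so it limits every algorithm. The second, $\rho$, measures what their connectivity filter takes from a greedy step. They pose a geometric lower bound on $\rho$ as an open problem. In their simulations from random initial positions, the median of $\rho$ is $1$ above the connectivity threshold and collapses below it.

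We determine how far a guarantee valid for all objectives can be pushed in large random deployments. The connectivity threshold turns out not to be the dividing line. The region that matters is the set of positions from which a robot *can move* into range of an endpoint. The number of robots needed there is $2\beta+1$, because the objective may depend on $\beta$ of them moving away while the network needs another $\beta+1$ nearby.

Our contributions concern uniform deployments on a torus with a common set of primitives (Assumptions 1 and 2):

- We construct coverage objectives that limit every algorithm in terms of the local count $m$ (Proposition 1).
- For fixed $\beta$ and bounded $m$, we show that with high probability these examples are worst possible up to a factor of two in the loss. They are exactly worst possible when $m\le3\beta+1$ or $\beta=0$. The proof is a polynomial-time repair algorithm (Theorem 1).
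- We find the order of the optimal loss, for all $\beta$, in an interval around the connectivity threshold (Theorem 2). For fixed $\beta$, no positive lower bound on $\rho$ holds for all objectives in the upper part of that interval (Proposition 3).
- We show that the local rule fails for a coarse grid of primitives, so Assumption 2 cannot be dropped (Proposition 4).

## II. Related Work

The question draws on three lines of work, compared in Table I.

**Resilient and connected submodular maximization.** Orlin et al. [2], Tzoumas et al. [3] and Zhou et al. [4] treat worst-case removals without connectivity. Shi et al. [5] give a heuristic for connected trajectory selection without failures. Cervenjak et al. [6] study the different task of selecting a connected subgraph of a fixed graph. Chambers et al. [7] prove that choosing a connected configuration from given regions is NP-hard.

**Random geometric graphs.** Penrose [8], [9] proved that, for fixed $k$ and with high probability, a random geometric graph becomes $k$-connected when its minimum degree reaches $k$. We borrow the tessellation and extreme-point arguments of that theory, in a form close to Balogh et al. [10]. Rotating a backbone among the nodes of each grid cell goes back at least to Xu et al. [13].

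**Random geometric graphs with choices.** Müller and Spöhel [11] let a player keep one of two independent random points. Ignasiak and Lichev [12] prove hitting-time results for $k$-connectivity in that model. They ask whether *some* selection is $k$-connected. We need *every* selection to be repairable while keeping its post-attack value, for an objective chosen after the positions are known. We know of no earlier threshold for this property.

*Table I. Comparison with the closest results.*

| Work | Choices per robot | Objective | Conclusion |
|---|---|---|---|
| Penrose [8] | none | none | $k$-connected at minimum degree $k$ |
| Ignasiak–Lichev [12] | two independent points | none | hitting time for feasibility |
| Zhou et al. [4] | arbitrary | resilient | ratio without connectivity |
| Hwang et al. [1] | arbitrary | resilient | ratio stated in terms of $\rho,\gamma$ |
| **This work** (random starts) | common primitives | resilient | $\gamma$ jumps from $0$ to $1/2$ at $2\beta+1$ relays |

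## III. Problem Formulation

### A. Trajectory Model and Submodular Objective

Robot $i\in\{1,\dots,N\}$ starts at $X_i$. All robots share a finite set $M\subset\mathbb R^2$ of motion primitives, with $0\in M$ and $D=|M|\ge2$. Put $r_{\rm move}=\max_{v\in M}\|v\|$. A trajectory $s=(i,v)$ ends at $P(s)=X_i+v$, which we call an *endpoint* of robot $i$. A *selection* contains one trajectory per robot. An *objective* is a monotone submodular function $f$ on sets of trajectories, with $f(\emptyset)=0$.

### B. Communication and Failure Model

Let $0\le\beta\le N-2$ and $k=\beta+1$. At range $r$, two robots are adjacent if their selected endpoints are at distance at most $r$. A selection is *feasible* if this graph is $k$-vertex-connected. The post-attack value of a set $S$ of trajectories is
$$g(S)=\min_{B\subseteq S,\ |B|\le\beta}f(S\setminus B).$$
The function $g$ is monotone. For a set $Z$ of robots, $S-Z$ denotes $S$ without the trajectories of those robots.

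### C. Assumptions

**Assumption 1 (Random deployment).** The $X_i$ are independent and uniform on a square torus of side $L=\sqrt{N/\lambda}$, where $\lambda=\log N$. The set $M$ is fixed as $N\to\infty$.

Logarithms are natural, and *whp* means with probability tending to $1$. The density $\lambda$ is a choice of length unit. In this unit, the range at which the initial configuration becomes $k$-connected converges in probability to $r_\circ=1/\sqrt\pi$ for fixed $k$ [8], [9].

Let $O_r$ be the closed disc of radius $r$ about the origin, and write $|\cdot|$ also for area. Define
$$U_r=\bigcup_{w\in M}(O_r-w),\qquad E_r=\bigcap_{w\in M}(O_r-w),\qquad a(r)=|U_r|.$$
Let $r_\cup$ solve $a(r)=1$, and let $r_\cap$ solve $|E_r|=1$. Since $|E_r|<\pi r^2<a(r)$, we have
$$r_\cup<r_\circ<r_\cap .$$
For increasingly fine discretizations of a disc of radius $r_{\rm move}<r_\circ$, the outer two values tend to $r_\circ\mp r_{\rm move}$.

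**Assumption 2 (Primitives are not too coarse).** The graph on $M$ that joins primitives at distance less than $r_\cup$ is connected.

Since $r_\cup\ge r_\circ-r_{\rm move}$, this holds for every $M$ with $r_{\rm move}<r_\circ/2$. Unlike [1], we do not assume that the initial configuration is connected.

### D. Formal Problem Statement

Let $f^\star$ be the maximum of $g$ over all selections. Let $f^\star_{\mathcal I}$ be its maximum over feasible selections, or $0$ if there are none.

**Problem 1.** For a given deployment and range $r$, determine
$$\gamma(r)=\inf_{f:\ f^\star>0}\ f^\star_{\mathcal I}/f^\star .$$

This is the best constant in Corollary 1 of [1] that is valid for all objectives. No algorithm, whatever its running time, can guarantee a larger fraction of $f^\star$. The function $\gamma$ is nondecreasing in $r$.

### E. Relays and a Limit on Every Algorithm

Let $s$ be a trajectory of robot $i$. A robot $i'\ne i$ is a *relay* of $s$ if some endpoint of $i'$ is within $r$ of $P(s)$, that is, if $X_{i'}\in P(s)+U_r$. The relay is *permanent* if all its endpoints are within $r$ of $P(s)$, that is, if $X_{i'}\in P(s)+E_r$. Call $s$ *exposed* if it has at most $\beta$ permanent relays.

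Let $m(r)$ be the least number of relays of an exposed trajectory, or $\infty$ if none is exposed. This is a nondecreasing step function. Put
$$R_j=\min\{r:m(r)\ge j\}.$$

**Proposition 1 (Unavoidable loss).** *For every deployment and range with $m=m(r)<\infty$,*
$$\gamma(r)\le1-\frac1t,\qquad t=\max\Big\{1,\Big\lfloor\frac{m+1}{\beta+1}\Big\rfloor\Big\}.$$

*Proof.* Take an exposed $s$ with $m$ relays. Set aside $\min\{\beta,m\}$ relays, including all the permanent ones. For each other relay, choose a trajectory that ends out of range of $P(s)$. Together with $s$, this gives $\max\{1,m+1-\beta\}\le tk$ trajectories. Since $tk\le N$, we can extend them to a set $A$ of $tk$ trajectories of distinct robots.

Split $A$ into $t$ groups of size $k$, and let $f$ count the groups that a set meets. This is a coverage function with $t$ targets. A selection containing $A$ has $g=t$. It is infeasible, because the robot executing $s$ has at most $\beta$ neighbors. Any other selection contains at most $\beta$ members of some group, so it has $g\le t-1$. ∎

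Adding $\delta|S|$ to $f(S)$ and letting $\delta\to0$ gives the same bound for objectives with positive singleton values, as required in [1].

## IV. Methodology and Theoretical Analysis

To match Proposition 1, we start from an arbitrary selection and build $q+1$ feasible repairs of it. Each repair changes a new set of robots and avoids the robots that the adversary attacked in earlier repairs. We show that the repairs exist (Section IV-B) and that one of them keeps a fraction $q/(q+1)$ of the post-attack value (Section IV-C).

### A. The Algorithm

Throughout, $N$ is large, and
$$\ell=r_\cup+r_{\rm move}+1,\qquad\Lambda=10\ell,\qquad\eta=(\log\lambda)^2/\lambda .$$
At any range up to $r_\cup+1$, a relay of $s$ starts within $\ell$ of $P(s)$ and has all its endpoints within $2\ell$ of $P(s)$. The algorithm uses three properties of the deployment, proved in Section IV-E.

**Lemma 1 (Location of $R_j$).** *Fix $\beta$ and $j\ge1$, and define $r_j^\pm$ by*
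$$a(r_j^\pm)=1+\frac{(j-1)\log\lambda\pm\log\log\lambda}{\lambda}.$$
*Under Assumption 1, whp $r_j^-<R_j\le r_j^+$.*

Both $r_j^-$ and $r_j^+$ tend to $r_\cup$.

**Lemma 2 (Trajectories with few relays).** *Fix $j$ and $H$. Call a trajectory weak if it has at most $H$ relays at range $r_j^-$. Under Assumption 1, whp:*

*(a) No two weak trajectories have endpoints at a distance in $(\eta,\Lambda]$.*

*(b) Suppose $s$ is weak and another robot has an endpoint within $\eta$ of $P(s)$. Then at least $j$ robots have an endpoint within $r_j^--\eta$ of $P(s)$ and no endpoint within $\eta$ of $P(s)$.*

For $0<\varepsilon<r_\cup/4$, tile the torus by equal closed square *cells* with side in $[\varepsilon/3,\varepsilon/2]$. A cell is *dense* if at least $\tau$ robots start in it, and *sparse* otherwise. Each dense cell $C$ and each $w\in M$ define a *station* $C+w$.

**Lemma 3 (Stations).** *Under Assumptions 1 and 2, for every sufficiently small $\varepsilon$ there is $\xi>0$ such that, for any integer $\tau=\tau(N)$ with $1\le\tau\le\xi\lambda$, whp:*

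*(a) The stations form a nonempty connected graph, where two are adjacent if every point of one is within $r_\cup-\varepsilon$ of every point of the other.*

*(b) Every point of the torus is within $r_\cup+2\varepsilon$ of all points of some station.*

*(c) Every robot has an endpoint within $r_\cup-\varepsilon$ of all points of some station.*

**Constants.** Fix $\beta$ and $q\ge1$, and fix $\varepsilon$ as in Lemma 3. Let $K$ be a constant bounding the number of cells that meet a disc of radius $\Lambda$. Set
$$j=q(2\beta+1),\qquad\tau=j+(q+1)(Dk+\beta),$$
$$H=K(\tau+j)+q\beta+(q+1)kDK\tau+k .$$
Assume that the conclusions of Lemmas 1–3 hold for these values.

**Reserves.** The *reserve* of a dense cell is a fixed set of $\tau$ of its robots. The reserve of a sparse cell consists of all its robots. Robots in no reserve are *spare*, so spare robots start in dense cells.

**Pools.** A trajectory is *critical* if it is weak and its robot starts in a sparse cell. By Lemma 2(a), critical endpoints form clusters of diameter at most $\eta$ that are more than $\Lambda$ apart. Pick one trajectory $s$ from each cluster.

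1. If another robot has an endpoint within $\eta$ of $P(s)$, the *pool* of the cluster consists of $j$ robots given by Lemma 2(b).
2. Otherwise $s$ is alone in its cluster. If $s$ is exposed at range $R_j$, it has at least $j$ relays at that range, and any $j$ of them form the pool.
3. In the remaining case, $s$ is alone and has $k$ permanent relays at range $R_j$. This cluster has no pool.

Each pool member has a *designated* trajectory that ends within $R_j$ of the whole cluster. In all three cases, the robots just named have every endpoint at a distance in $(\eta,2\ell]$ from $P(s)$. By Lemma 2(a), none of them has a weak trajectory. They start within $\ell$ of $P(s)$, so the pools are disjoint and no cell meets two pools.

> **Algorithm 1: REPAIR**
>
> **Input:** a selection $S$.
>
> Set $Y=\emptyset$. For $t=0,\dots,q$, form $S_t$ from $S$ as follows. Recruit only robots outside $Y$, each at most once.
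>
> 1. *Backbone.* For each station $C+w$, recruit $k$ non-pool robots from the reserve of $C$ and assign them $w$.
> 2. *Escorts.* Consider each non-weak trajectory $s$, selected or not, of a robot in a sparse cell. Recruit $k$ spare non-pool robots that are relays of $s$ at range $r_j^-$, and send them within that range of $P(s)$.
> 3. *Clusters.* If $t=0$, recruit each robot whose trajectory in $S$ is critical and give it any other trajectory. If $t\ge1$, recruit $k$ robots from each pool and give them their designated trajectories.
> 4. Let $Z_t$ be the set of recruits. Let $B_t$ be the set of robots in a worst-case removal from $S-Z_t$. Add $Z_t\cup B_t$ to $Y$.
>
> **Output:** the $S_t$ for which $g(S-Z_t)$ is largest.

**Complexity.** The algorithm evaluates $f$ on $O(N^\beta)$ sets per round. Its other steps take polynomial time.

### B. Connectivity and Survivability

**Proposition 2 (Feasibility of the repairs).** *Under the conclusions of Lemmas 1–3, every step of Algorithm 1 can be carried out, and every $S_t$ is feasible at range $R_j$.*

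*Proof.* *Availability.* In the reserve of a dense cell, at most $j$ robots belong to a pool and at most $q(Dk+\beta)$ others belong to $Y$. At least $Dk$ remain for Step 1.

In Step 2, the trajectory $s$ has more than $H$ relays. At most $K(\tau+j)$ of them lie in reserves or pools, and at most $q\beta$ lie in earlier sets $B_u$. Any other unavailable relay is an escort of some $s'$, in this round or an earlier one. The robot of $s'$ then starts in a sparse cell and within $3\ell$ of $P(s)$. There are at most $DK\tau$ such trajectories $s'$, and hence at most $(q+1)kDK\tau$ such escorts. At least $k$ relays remain.

In round $0$, Step 3 recruits only robots from sparse cells, which Steps 1 and 2 do not touch. This round recruits no pool member. Before round $t\ge1$, a pool has therefore lost at most $(t-1)k+t\beta$ members to $Y$. It had $q(k+\beta)$ members, so at least $k$ remain.

*Connectivity.* Each station holds a clique of $k$ backbone robots, and the cliques of adjacent stations are completely joined. Deleting $\beta$ robots empties no clique, so the backbone is $k$-connected by Lemma 3(a).

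Adding a vertex with $k$ neighbors preserves $k$-connectivity. We add the other robots in three groups.

First, a robot that starts in a dense cell $C$ and executes $w$ is adjacent to the clique at $C+w$.

Second, a robot from a sparse cell that executes a non-weak trajectory is adjacent to its $k$ escorts. These start in dense cells and have already been added.

The remaining robots execute critical trajectories. There are none in round $0$, because by Lemma 2(a) a robot has at most one weak trajectory. In later rounds, each is adjacent to $k$ pool members or to $k$ permanent relays. These have no weak trajectory, so they have already been added. ∎

### C. A Value Bound for Successive Repairs

For $\beta=0$, one of $q+1$ disjoint sets can always be discarded at a loss of at most $f(S)/(q+1)$. This is the averaging idea behind shifting [14]. For $\beta>0$ the function $g$ is not submodular, and disjointness alone is not enough. Avoiding the earlier attacks restores the bound.

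**Lemma 4 (Adaptive averaging).** *Let $Z_0,\dots,Z_q$ be sets of robots, and let $B_t$ be the set of robots in a worst-case removal from $S-Z_t$. If $Z_t$ is disjoint from $Z_u\cup B_u$ whenever $u<t$, then*
$$\sum_{t=0}^q g(S-Z_t)\ \ge\ q\,g(S).$$

*Proof.* Let $Y_t=\bigcup_{u\le t}(Z_u\cup B_u)$. For $t\ge1$, the set $Z_t$ is disjoint from $Y_{t-1}\cup B_t$. Using in turn the definition of $g$, submodularity and monotonicity,
$$\begin{aligned}
g(S)-g(S-Z_t)&\le f(S-B_t)-f\big(S-(B_t\cup Z_t)\big)\\
&\le f\big(S-(Y_{t-1}\cup B_t)\big)-f(S-Y_t)\\
&\le f(S-Y_{t-1})-f(S-Y_t).
\end{aligned}$$
Summed over $t=1,\dots,q$, the right side is at most $f(S-Y_0)=g(S-Z_0)$. ∎

### D. Main Theorem

**Theorem 1 (Threshold at $2\beta+1$ relays).** *Fix $\beta\ge0$ and $J\ge3\beta+1$. Under Assumptions 1 and 2, the following hold whp.*

*(i) We have $R_1<\dots<R_{J+1}$, so $m(r)$ takes each of the values $1,\dots,J$. For $j\le J$,*
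$$\frac{N}{L^2}\,a(R_j)=\log N+(j-1+o(1))\log\log N .$$

*(ii) Let $q\ge1$ satisfy $q(2\beta+1)\le J$. For every objective and every selection $S$, Algorithm 1 returns a selection of post-attack value at least $\frac q{q+1}g(S)$ that is feasible at all ranges $r\ge R_{q(2\beta+1)}$.*

*(iii) For every range $r$ with $m=m(r)\le J$,*
$$1-\frac1{1+\lfloor m/(2\beta+1)\rfloor}\ \le\ \gamma(r)\ \le\ 1-\frac1{\max\{1,\lfloor(m+1)/(\beta+1)\rfloor\}}.$$
*In particular,*
$$\gamma(r)=\begin{cases}0&\text{if }m\le2\beta,\\ 1/2&\text{if }2\beta+1\le m\le3\beta+1,\\ m/(m+1)&\text{if }\beta=0.\end{cases}$$

*Proof.* Part (i) follows from Lemma 1, since $r_j^+<r_{j+1}^-$.

For (ii), apply Lemmas 1–3 to each of the finitely many values of $q$. Their conclusions involve neither $f$ nor $S$. Proposition 2 gives feasibility. Since $S_t\supseteq S-Z_t$ and $g$ is monotone, Lemma 4 gives the value bound.

The upper bound in (iii) is Proposition 1. For the lower bound, let $q=\lfloor m/(2\beta+1)\rfloor$. There is nothing to prove if $q=0$. Otherwise $r\ge R_{q(2\beta+1)}$, and we apply (ii) to a selection attaining $f^\star$. ∎

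The two bounds on $1-\gamma$ are within a factor of two, because $m+1\le(q+1)(2\beta+1)$.

**Remark 1 (Feasibility comes earlier).** The value $\gamma=0$ just below $R_{2\beta+1}$ is not caused by infeasibility. Lemma 3(a) and (c), with $\tau=Dk$, give a feasible selection whp already at range $r_\cup-\varepsilon$. One builds a backbone and sends every other robot within range of a station.

Zhou et al. [4, Theorem 1] compute, in polynomial time and without connectivity, a selection with $g(S)\ge\frac12\max\{1-\nu,h(N,\beta)\}f^\star$. Here $h(N,\beta)=\max\{\frac1{1+\beta},\frac1{N-\beta}\}$, singleton values are positive, and $\nu$ is their constrained curvature taken over all selections. Repairing this selection gives the following bound, which has no factor $\rho$ and no square.

**Corollary 1 (Guarantee against the unconstrained optimum).** *In the setting of Theorem 1(ii), for objectives with positive singleton values, one can compute in polynomial time a feasible selection of post-attack value at least*
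$$\frac{q}{2(q+1)}\max\{1-\nu,h(N,\beta)\}\,f^\star .$$

At a fixed range above $r_\cup$, the number of failures may grow with $N$.

**Theorem 2 (Optimal loss around the connectivity threshold).** *Under Assumptions 1 and 2, fix $r>r_\cup$. There is $C=C(M,r)$ such that whp, simultaneously for all $\beta$,*
$$1-\gamma(r)\le\frac{C(\beta+1)}{\log N}.$$
*If also $r<r_\cap$, then whp, simultaneously for all $\beta$,*
$$1-\gamma(r)\ge\min\Big\{1,\frac{\beta+1}{C\log N}\Big\}.$$

*Proof.* Apply Lemma 3 with $r_\cup+2\varepsilon\le r$ and $\tau=\lfloor\xi\lambda\rfloor$. By parts (a) and (b), Step 1 of Algorithm 1 alone, with no pools, makes any selection feasible.

Run Steps 1 and 4 only. Each round adds at most $Dk+\beta$ robots of a cell to $Y$, so $T=\lfloor\tau/((D+1)k)\rfloor$ rounds are possible. If $T\ge1$, Lemma 4 gives $1-\gamma\le1/T\le2(D+1)k/\tau$. If $T=0$, the last expression exceeds $1$ and the bound is trivial.

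If $r<r_\cap$, then $|E_r|<1$. By Lemma 5 below, whp some trajectory has no permanent relay, so it is exposed for every $\beta$. By the Chernoff bound and a union bound, whp every trajectory has $O(\log N)$ relays. Thus $m(r)=O(\log N)$, and Proposition 1 gives the second claim. ∎

### E. Proofs of the Deployment Lemmas

We use three estimates.

*Poisson estimate.* Condition on the positions of at most two robots. Take boundedly many disjoint regions $A_u$ of bounded total area, and bounded integers $n_u$. Since $N/L^4\to0$, the multinomial formula shows that the probability that each $A_u$ holds exactly $n_u$ of the other robots is, uniformly,
$$(1+o(1))\prod_u e^{-\lambda|A_u|}\frac{(\lambda|A_u|)^{n_u}}{n_u!}.\tag{1}$$

*Shift estimate.* Let $U=U_r$ with $r\le r_\cup+1$, and let $0<\|z\|\le\Lambda$. For $n=\lceil\Lambda/\|z\|\rceil$, the set $U+nz$ is disjoint from $U$. It is therefore covered by the $n$ congruent sets $(U+uz)\setminus(U+(u-1)z)$, $1\le u\le n$. Hence
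$$|(U+z)\setminus U|\ge a(r)\|z\|/(2\Lambda).\tag{2}$$

*Pair estimate.* Let $r=r_j^-$ and fix $n$. Condition on two trajectories whose endpoints differ by $z$, with $\|z\|\le\Lambda$. Apply (1) to the first relay region and to the part of the second that lies outside it. Use (2) and the inequality $\sum_{u\le n}e^{-\mu}\mu^u/u!\le2^ne^{-\mu/2}$. For a constant $c>0$, this gives
$$\Pr[\text{both have at most }n\text{ relays}]=O\big(\lambda^ne^{-\lambda a(r)}e^{-c\lambda\|z\|}\big).\tag{3}$$

We also record that, by definition,
$$N\lambda^{j-1}e^{-\lambda a(r_j^\pm)}=(\log\lambda)^{\mp1}.\tag{4}$$

*Proof of Lemma 1.* By (1) and (4), the expected number of trajectories with fewer than $j$ relays at range $r_j^+$ is $O(1/\log\lambda)$. So $R_j\le r_j^+$ whp.

At range $r=r_j^-$, let $V$ count the robots $i$ for which $(i,0)$ has exactly $j-1$ relays, none of them permanent. The area of $U_r\setminus E_r$ is bounded away from zero. By (1) and (4), $\mathbb EV=\Theta(\log\lambda)$.

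For two robots more than $\Lambda$ apart, the relay regions are disjoint and contain neither the other robot. By (1), their events are asymptotically independent. By (3), the expected number of closer pairs counted by $V$ is
$$O\Big(\frac{N^2}{L^2}\lambda^{j-1}e^{-\lambda a(r)}\int_{\mathbb R^2}e^{-c\lambda\|z\|}\,dz\Big)=O\Big(\frac{\log\lambda}{\lambda}\Big).$$
Thus $\mathbb EV^2=(1+o(1))(\mathbb EV)^2$, and $V>0$ whp by Chebyshev's inequality. In that case $m(r_j^-)<j$. ∎

*Proof of Lemma 2.* Write $r=r_j^-$. By (4), $Ne^{-\lambda a(r)}\le\log\lambda$.

(a) The expected number of pairs of trajectories with endpoints within $\Lambda$ is $O(N\lambda)$, including pairs that belong to one robot. By (3), the expected number of weak pairs at a distance in $(\eta,\Lambda]$ is
$$O\big(\lambda^{H+1}\log\lambda\cdot e^{-c(\log\lambda)^2}\big)=o(1).$$

(b) Split $P(s)+U_r$ into the translates of $U_\eta$, $U_{r-\eta}\setminus U_\eta$ and $U_r\setminus U_{r-\eta}$. Their areas are $O(\eta^2)$, $O(1)$ and $O(\eta)$. If $s$ violates (b), the first region holds at least one other robot, the second holds at most $j-1$, and the three together hold at most $H$. By (1) and (4), the expected number of violations is
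$$O\big(Ne^{-\lambda a(r)}\cdot\lambda\eta^2\cdot\lambda^{j-1}\cdot(\lambda\eta)^H\big)=O\big((\log\lambda)^{2H+5}/\lambda\big)=o(1).\qquad∎$$

*Proof of Lemma 3.* Put $r_1=r_\cup-3\varepsilon$ and $W=U_{r_1}+M=O_{r_1}+M-M$. At $\varepsilon=0$, this set contains $U_{r_\cup}$ and a nonzero translate of it, so its area exceeds $1$ by (2). Choose $\varepsilon$ so small that $|W|>1$ and, by Assumption 2, $M$ is connected by steps of length at most $r_1$. Let
$$A=\min\{|W|,\ a(r_\cup+\varepsilon)\}>1.$$

*Step (i): sparse cells are rare.* Suppose a given set of cells of total area $A'\ge A$ is entirely sparse. It then holds at most $(9\xi/\varepsilon^2)\lambda A'$ robots, against a mean of $\lambda A'$. For small $\xi$, the Chernoff bound [9, Lemma 1.1] bounds the probability of this by $N^{-A\psi(9\xi/\varepsilon^2)}$, where $\psi(x)=1-x+x\log x$. Choose $\xi$ so small that $A\psi(9\xi/\varepsilon^2)>1$.

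A *window* is an $n\times n$ block of cells, where $n$ is a large odd constant. There are $O(N)$ windows, each with boundedly many subsets. Hence whp
$$\text{the sparse cells of every window have total area less than }A.\tag{5}$$
In particular, a window has fewer than $n_1=\lceil9A/\varepsilon^2\rceil$ sparse cells.

For large $n$, every translate of $U_{r_\cup+\varepsilon}$ or of $W$ fits in a window, so by (5) it meets a dense cell. Cells have diameter at most $\varepsilon$. Applying this to $y+U_{r_\cup+\varepsilon}$ for each point $y$ proves (b), and applying it to $X_i+W$ proves (c).

*Step (ii): one main component.* Say that two cells are *linked* if they contain points whose difference lies in $W$. Linked dense cells have a pair of adjacent stations, because $r_1+2\varepsilon=r_\cup-\varepsilon$. The stations of a single dense cell are connected to one another by the choice of $r_1$. It therefore suffices to show that the dense cells form one component under links.

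Touching cells are linked. Linked cells are at most $n_2$ rows and columns apart, for a constant $n_2$. Take $n>2n_2(n_1^2+2)$.

Call a row or column of a window *clean* if all its cells are dense. Fewer than $n_1$ rows and fewer than $n_1$ columns are not clean. The clean rows and columns cross, so they lie in one component. Two windows that differ by a shift of one cell share a clean row or column. Thus a single component contains the clean rows and columns of all windows.

*Step (iii): no other component.* Suppose $\mathcal K$ is another component, and center a window at one of its cells. In this window, $\mathcal K$ avoids the clean rows and columns, so it has at most $n_1^2$ cells there. A simple path of $n_1^2$ links from the center would stay in the window and visit too many cells. Hence $\mathcal K$, and every cell linked to it, lies in the window.

Let $y^+$ and $y^-$ be a highest and a lowest point of the union of the cells of $\mathcal K$. Let $W^+$ and $W^-$ be the parts of $W$ strictly above and strictly below the horizontal axis. A cell that meets $y^++W^+$ or $y^-+W^-$ is linked to $\mathcal K$ but is not in $\mathcal K$, so it is sparse. These two sets are disjoint and have total area $|W|\ge A$, which contradicts (5). ∎

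**Lemma 5 (Vacant regions).** *Under Assumption 1, let $A\subset\mathbb R^2$ be a fixed compact set with $|A|<1$. Whp there is a robot $i$ such that no other robot starts in $X_i+A$.*

*Proof.* Choose $\delta>0$ so that $A'=(A\cup\{0\})+O_\delta$ has area less than $1$. Place $\Theta(L^2)$ disjoint translates $y+A'$ in the torus. Count those that hold exactly one robot, with that robot in $y+O_\delta$. By (1), this count has mean $\Theta(N^{1-|A'|})\to\infty$, and its indicators are pairwise asymptotically independent. It is therefore positive whp. The robot in such a translate has the required property. ∎

## V. Examples

### A. The Filter Constant $\rho$ above the Connectivity Threshold

RES-CON [1] commits robots one at a time. It accepts a trajectory only if the configuration stays $k$-connected when the uncommitted robots are left at their starts. It first commits the $\beta$ robots with the largest singleton values and then proceeds greedily. The constant $\rho$ is the least ratio, over the greedy steps, of the best acceptable gain to the best gain.

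**Proposition 3 (No lower bound on $\rho$).** *Under Assumption 1, fix $\beta$ and $r\in(r_\circ,r_\cap)$. Whp the initial configuration is $k$-connected, and for every $\delta\in(0,1)$ some modular objective with positive weights makes $\rho\le\delta$.*

*Proof.* Initial connectivity holds whp because $r>r_\circ$. By Lemma 5, some trajectory $(i,0)$ has no permanent relay. As in Theorem 2, it has $O(\log N)$ relays. Form a selection $T$ in which these relays end out of range of $X_i$ and all other robots stay in place. Then $T$ is infeasible.

Give weight $2$ to $\beta$ stationary trajectories of $T$, weight $1$ to the rest of $T$, and weight $\delta$ to all other trajectories. RES-CON first commits the trajectories of weight $2$. At every greedy step, the best gain is then $1$. The output is feasible, so it differs from $T$. At some step, the best acceptable gain must therefore be $\delta$. ∎

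If Assumption 2 also holds, Theorem 2 shows that connectivity costs only $O(1/\log N)$ on these same deployments. Proposition 3 concerns worst-case objectives, so it does not conflict with the medians reported in [1].

**Remark 2.** We do not use Theorem 1 of [1]. As printed, it does not account for losses in the first $\beta$ commits. Take $\beta=1$, range $1$, and three robots at $0,\frac12,1$ on a line, each able to stay or move right by $\frac14$. Give the moves of the second and third robots modular weights $1$ and $2$, and give all other trajectories a small weight $\delta$. RES-CON keeps the third robot in place, has $\rho=1$, and achieves $2\delta$. Moving all three robots is feasible and achieves $1+\delta$, yet the stated factor at curvature zero is $1$.

### B. Coarse Primitives Break the Local Rule

**Proposition 4 (Assumption 2 cannot be dropped).** *Let $r=7830^{-1/2}$ and $M=2r\cdot\{0,\dots,49\}^2$. Under Assumption 1, whp every trajectory has $\Omega(\log N)$ relays at range $r$, and yet $\gamma(r)=0$ for every $\beta$.*

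*Proof.* The discs forming $U_r$ have disjoint interiors, so $a(r)=2500\pi/7830>1$. The Chernoff bound and a union bound give the first claim.

Consider the frame $F=\{z:r/2\le\|z\|_\infty\le3r/2\}$. The set $F-M$ lies in a square of side $102r$. It misses the open squares of side $r$ centered on the lattice $2r\mathbb Z^2$. Hence
$$|F-M|\le\tfrac34(102r)^2=7803/7830<1.$$
By Lemma 5, whp there is a robot $i$ such that no other robot has an endpoint in $X_i+F$. No edge can cross this frame, and whp some robot starts far outside it. So no feasible selection contains $(i,0)$.

Choose $k$ trajectories of distinct robots, including $(i,0)$, and let $f$ count how many of them a set contains. Then $f^\star=1$ and $f^\star_{\mathcal I}=0$. ∎

## VI. Conclusion and Future Work

Consider uniform deployments on a torus, with fixed $\beta$ and common primitives that are not too coarse. With high probability, a positive guarantee against the unconstrained optimum, valid for all objectives, becomes possible exactly when every exposed trajectory has $2\beta+1$ relays. The best guarantee at that moment is $1/2$.

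Three questions remain open. First, for $\beta\ge1$ and $m>3\beta+1$, we determine $1-\gamma$ only within a factor of two. Second, our results are asymptotic and have no boundary, while the experiments of [1] use small teams in a square, where boundary effects may move the threshold. Third, Proposition 4 shows that coarse primitives create nonlocal obstructions, and the threshold for such primitives is unknown.
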